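# Minimax Risk Bounds for Orbit Estimation Based on the Gaussian Width of a Compact Group

Claude

*Autonomous unpublished manuscript*

***Abstract*—An arbitrary signal in $\mathbb R^d$ is observed $m$ times in Gaussian noise of variance $\sigma^2$, each time after an unknown element of a compact group $G\subset O(d)$ has acted on it. We ask for which $m$ these unknown elements are statistically free. For every $G$, we show that joint maximization of the likelihood over the signal and the group elements has worst-case risk of order $\sigma^2(d/m+w^2)$, where $w$ is the largest Gaussian width of the orbit of a unit vector. The minimax risk is $(1+o(1))\sigma^2d/m$ whenever $mw^2=o(d)$. We prove a converse for "balanced" actions, which include all irreducible actions, all transitive permutation groups, and rotations of band-limited volumes. If $w^2$ is at most a small multiple of $d$, their minimax risk is of order $\sigma^2d/m$ if and only if $m=O(d/h)$, where $e^{-h}$ is a tail probability of the trace of a random group element. We also obtain the minimax rate past this threshold for unlabeled networks and for rotations, over polynomial ranges of $m$, and for Procrustes analysis with sufficiently many landmarks, for all $m$.**

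## I. Introduction

We study the estimation of $\theta\in\mathbb R^d$ from

$$Y_j=g_j\theta+\sigma Z_j,\qquad j=1,\ldots,m. \tag{1}$$

The $g_j$ are unobserved and uniform on a compact group $G\subset O(d)$, the $Z_j$ are standard Gaussian, and all are independent. Cyclic shifts give multi-reference alignment (MRA). Other groups give models for averaging randomly rotated molecules, unlabeled networks and shapes.

If the $g_j$ were known, the minimax quadratic risk would be $\sigma^2d/m$. Gavish and Ordentlich [1] discovered that MRA retains this rate for $m=O(d/\log d)$, with essentially no assumption on $\theta$. They treat the shifts as parameters, maximize the likelihood over a discrete cover, and count the competing candidates in shells. For a finite group this count costs an additive $\sigma^2\log|G|$. It gives nothing for a continuous group, and it does not tell whether the cost is real. We seek the property of $G$ that determines when the nuisance is free.

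The general theory of (1) mostly fixes the group and the dimension [2]–[4]. In high dimensions, Romanov, Bendory and Ordentlich [5] found a phase transition for MRA under a Gaussian prior and discussed other finite groups. Their lower bounds supply a converse to [1] for cyclic shifts. Dou, Fan and Zhou [6] found minimax rates for generic signals under $SO(2)$.

Closest to our upper bound is the work of Devilliers, Allassonnière, Trouvé and Pennec [7]. They introduced

$$w=w(G)\triangleq\max_{\|u\|=1}\ \mathbb E\max_{g\in G}\langle Z,gu\rangle,\qquad Z\sim\mathcal N(0,I_d),$$

and showed that the population bias of the joint maximum likelihood estimator (MLE) lies between $\sigma w-2\|\theta\|$ and $\sigma w+2\|\theta\|$. This identifies the bias for weak signals, but gives no bound that is uniform in $\theta$.

Our first result is that pure noise is the worst case, up to a universal constant. For every compact $G$ and all $d,m$, the worst-case risk of the joint MLE is of order $\sigma^2(d/m+w^2)$. The difficulty is that for a strong signal the noise sees only a small piece of the orbit, whereas $w$ measures whole orbits. We show that no piece of any orbit, at any scale, is wider than a constant times $w$ times its radius. The proof turns a rule that fits the noise locally into a random walk on $G$ that fits it globally.

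Our second result is a converse for all estimators. It applies to $B$-balanced actions (Definition II.8). Irreducible actions have $B=1$, and transitive permutation groups have $B=2$. Let $e^{-h}$ be the probability that a uniform element of $G$ has trace at least $(1-\frac1{2B})d$. If $h\le c_Bd$, the minimax risk satisfies

$$c_B\left(\frac dm+\sqrt{\frac{hd}{m}}\right)\le\frac{R^*}{\sigma^2}\le C\left(\frac dm+h\right)\qquad\text{for all }m. \tag{2}$$

Thus the nuisance is free exactly up to $m\asymp d/h$. For transitive permutation groups we show that $h\asymp\log|G|$, so the count in [1] gives the correct threshold whenever $\log|G|\le cd$. Links between sub-Gaussian characters, entropy and Gaussian suprema are classical in random Fourier series and Sidon sets [8], [9], and our comparison of $w^2$ with $h$ is related to that theory.

Past the threshold, the two sides of (2) separate. Section III shows that each is attained by natural groups. We do not determine the rate there for every group, and we make no claim about computational efficiency.

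## II. Problem Formulation and General Bounds

The loss and the minimax risk are

$$\ell(\theta,\eta)=\min_{g\in G}\|\theta-g\eta\|^2,\qquad R^*=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\,\ell(\theta,\hat\theta).$$

Worst-case risks scale as $\sigma^2$, so we set $\sigma=1$. We write $\mathbb E_g$ and $\Pr_g$ for averages under the Haar probability measure. For a $G$-invariant subspace $U$, let $d_U$ be its dimension and $\Pi_U$ the orthogonal projection onto it. Logarithms are natural. The positive constants $c,C$, and those implicit in $\asymp$, are universal unless a subscript indicates otherwise. All optimizers are chosen measurably.

Gaussian concentration for Lipschitz functions [10, Theorem 5.5] gives

$$\log\mathbb E\exp\Big(\max_g\langle Z,gu\rangle\Big)\le w\|u\|+\tfrac12\|u\|^2,\qquad u\in\mathbb R^d. \tag{3}$$

**Definition II.1** (joint MLE)**.** *Let $J(\eta)=\sum_{j=1}^m\min_g\|Y_j-g\eta\|^2$. An estimator is a $\tau$-joint MLE if $J(\hat\theta)\le\min J+m\tau^2$. For $\tau=0$ it is a joint MLE.*

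Once the group elements are fixed, the objective is a constant plus $m$ times the squared distance to its minimizer. Hence the quantized MLE of [1], run on any discrete Euclidean cover of $\mathbb R^d$ with radius $\tau$, is a $\tau$-joint MLE.

The following inequality replaces the count of group elements.

**Theorem II.2.** *Let $Z\sim\mathcal N(0,I_d)$, and let $x$ be a random element of $G$ that may depend on $Z$ in any way. For every $\theta\in\mathbb R^d$,*

$$\mathbb E\langle Z,x\theta-\theta\rangle\le23\,w\,\big(\mathbb E\|x\theta-\theta\|^2\big)^{1/2}.$$

By Sudakov's minoration, it follows that a ball of radius $\delta$ in any orbit can be covered by $e^{Cw^2}$ balls of radius $\delta/2$. So $w^2$ plays for orbits the role that $d$ plays in the shell count of [1, Lemma II.4].

Call a symmetric matrix $\Sigma$ *admissible* if it commutes with $G$, satisfies $0\preceq\Sigma\preceq I/4$, and obeys

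$$\log\mathbb E_g\,e^{t\operatorname{tr}(g\Sigma)}\le\tfrac12t^2\operatorname{tr}\Sigma\qquad\text{for all }t\ge0. \tag{4}$$

Since $\sqrt{8\cdot64}<23$, the theorem follows from the next two lemmas.

**Lemma II.3.** *For every pair $(Z,x)$ as in Theorem II.2, there is an admissible $\Sigma$ such that, for all $\theta$,*

$$\mathbb E\langle Z,x\theta-\theta\rangle\le\big(8\operatorname{tr}\Sigma\cdot\mathbb E\|x\theta-\theta\|^2\big)^{1/2}. \tag{5}$$

*Proof.* Let $\tilde x$ be a copy of $x$ independent of $(Z,x)$. Using independent randomness, let $y$ equal $x$, $\tilde x^{-1}$ or $I$ with probabilities $\frac14,\frac14,\frac12$. Set

$$P=\mathbb E\,y,\qquad a=\mathbb E[y^TZ].$$

Then $P$ is symmetric, $0\preceq P\preceq I$, and $P$ commutes with every $\Pi_U$. For every $v$,

$$\langle a,v\rangle=\tfrac14\mathbb E\langle Z,xv-v\rangle,\qquad\langle v,(I-P)v\rangle=\tfrac14\mathbb E\|xv-v\|^2. \tag{6}$$

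If $v$ belongs to an invariant subspace $U$, so does $xv-v$. Cauchy–Schwarz therefore gives

$$\langle a,v\rangle^2\le\tfrac14d_U\,\langle v,(I-P)v\rangle,\qquad v\in U.$$

In particular, $a$ is orthogonal to $\ker(I-P)$. Let $+$ denote the pseudoinverse. The choice $v=(I-P)^+\Pi_Ua$ gives

$$\langle\Pi_Ua,(I-P)^+\Pi_Ua\rangle\le d_U/4. \tag{7}$$

Define

$$\Sigma_T=\sum_{i=0}^{T-1}P^iaa^TP^i,\qquad\Sigma_\infty=\lim_{T\to\infty}\Sigma_T,\qquad\Sigma=\mathbb E_g[g\Sigma_\infty g^T].$$

The limit exists because $a\perp\ker(I-P)$. For $0\le p<1$, the sum $\sum_ip^{2i}$ lies between $\frac1{2(1-p)}$ and $\frac1{1-p}$.

The lower estimate gives $\langle a,(I-P)^+a\rangle\le2\operatorname{tr}\Sigma$. Hence

$$\langle a,\theta\rangle^2\le2\operatorname{tr}\Sigma\cdot\langle\theta,(I-P)\theta\rangle,$$

which is (5) by (6).

The upper estimate and (7) give $\operatorname{tr}(\Pi_U\Sigma)=\operatorname{tr}(\Pi_U\Sigma_\infty)\le d_U/4$ for every invariant $U$. The matrix $\Sigma$ commutes with $G$, so its top eigenspace is invariant. Taking that eigenspace for $U$ shows that $\Sigma\preceq I/4$.

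It remains to prove (4). Let $(Z_i,y_i)_{i\le T}$ be independent copies of $(Z,y)$, and let $k_0$ be an independent uniform element of $G$. Put

$$k_i=k_{i-1}y_i,\qquad W_i=k_{i-1}Z_i.$$

Conditionally on $k_0$ and the earlier pairs, $W_i$ is standard Gaussian. Thus $W_1,\ldots,W_T$ are independent standard Gaussian vectors.

The endpoint $k_T$ is uniform and independent of $(Z_i,y_i)_{i\le T}$, and $W_i=k_T\,y_T^{-1}\cdots y_i^{-1}Z_i$. Consequently,

$$\mathbb E[W_i\mid k_T]=k_TP^{T-i}a.$$

The variable $N=\sum_i\langle W_i,P^{T-i}a\rangle$ therefore satisfies

$$N\sim\mathcal N(0,\operatorname{tr}\Sigma_T),\qquad\mathbb E[N\mid k_T]=\operatorname{tr}(k_T\Sigma_T).$$

Jensen's inequality proves (4) for $\Sigma_T$, and hence for $\Sigma_\infty$. Finally, $\operatorname{tr}(g\Sigma)$ is the average of $\operatorname{tr}(k^{-1}gk\,\Sigma_\infty)$ over uniform $k$. Another application of Jensen's inequality proves (4) for $\Sigma$. □

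**Lemma II.4.** *Every admissible $\Sigma$ satisfies $\operatorname{tr}\Sigma\le64w^2$.*

*Proof.* Fix $u$, let $Y=gu+Z$ with $g$ uniform, and write $\gamma=\mathcal N(0,I_d)$. Bounding divergence by the logarithm of the second moment of the likelihood ratio gives

$$I(g;Y)=\tfrac12\|u\|^2-D(P_Y\|\gamma)\ge\tfrac12\|u\|^2-\log\mathbb E_ge^{\langle u,gu\rangle}.$$

For an upper bound we use the known comparison of redundancy with Gaussian width (see [11]). Let $Q$ have $\gamma$-density proportional to $\max_ge^{\langle y,gu\rangle-\|u\|^2/2}$. By (3), the normalizing constant is at most $e^{w\|u\|}$. Hence $I(g;Y)\le\max_gD(\mathcal N(gu,I)\|Q)\le w\|u\|$, and

$$\tfrac12\|u\|^2\le w\|u\|+\log\mathbb E_ge^{\langle u,gu\rangle}. \tag{8}$$

Put $S=\operatorname{tr}\Sigma$ and draw $u\sim\mathcal N(0,\Sigma/4)$. Then $\langle u,gu\rangle$ is a quadratic form in a standard Gaussian vector, with matrix $A=\frac18\Sigma^{1/2}(g+g^T)\Sigma^{1/2}$. We have $\|A\|_{\rm op}\le1/16$ and $\operatorname{tr}A^2\le S/64$. Since $-\frac12\log(1-2s)\le s+2s^2$ for $|s|\le\frac14$,

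$$\mathbb E_ue^{\langle u,gu\rangle}\le\exp\big(\tfrac14\operatorname{tr}(g\Sigma)+S/32\big).$$

By Jensen's inequality and (4), the last term of (8) has mean at most $S/16$. Averaging (8) gives $S/8\le w\sqrt S/2+S/16$, as required. □

We can now bound the risk for an arbitrary group.

**Theorem II.5.** *For every compact $G\subset O(d)$ and every $m\ge1$:*

*(a) For each $\varepsilon\in(0,1]$, every $\tau$-joint MLE satisfies*

$$\sup_\theta\mathbb E_\theta\,\ell(\theta,\hat\theta)\le(1+\varepsilon)\frac dm+C_\varepsilon(w^2+\tau^2).$$

*(b) At $\theta=0$, every joint MLE has risk at least $\max\{d/m,w^2\}$.*

*(c) $R^*\ge(d-46^2w^2)/m$.*

*In particular, the joint MLE has worst-case risk $\asymp d/m+w^2$. Along any sequence of problems with $mw^2/d\to0$, we have $R^*=(1+o(1))d/m$.*

*Proof.* Define $\xi=\max_{k_1,\ldots,k_m\in G}\|\frac1m\sum_jk_jZ_j\|$. We first show that

$$\mathbb E\xi^2\le(1+3s)\frac dm+\frac{w^2}{s^2},\qquad0<s\le\tfrac14. \tag{9}$$

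Let $V$ be an independent standard Gaussian vector. The identity $e^{\|b\|^2/2}=\mathbb Ee^{\langle V,b\rangle}$ and (3) give

$$\begin{aligned}\mathbb Ee^{sm\xi^2/2}&\le\mathbb E\prod_j\exp\Big(\sqrt{s/m}\,\max_g\langle Z_j,gV\rangle\Big)\\&\le\mathbb E\exp\Big(\sqrt{sm}\,w\|V\|+\tfrac s2\|V\|^2\Big)\\&\le e^{mw^2/(2s)}(1-s-s^2)^{-d/2}.\end{aligned}$$

The last step uses $\sqrt{sm}\,w\|V\|\le mw^2/(2s)+s^2\|V\|^2/2$. Jensen's inequality and $-\log(1-s-s^2)\le s(1+3s)$ yield (9).

(a) Replacing $Y_j$ by $g_j^{-1}Y_j$ does not change $J$, so we may write $Y_j=\theta+Z_j$. Replace $\hat\theta$ by the point of its orbit nearest to $\theta$, and put $v=\hat\theta-\theta$. Let $x_j$ attain the $j$th minimum in $J(\hat\theta)$, and set

$$\Delta_j=x_j\hat\theta-\theta=(x_j\theta-\theta)+x_jv,\qquad r^2=\frac1m\sum_j\mathbb E\|\Delta_j\|^2.$$

Then $\|v\|\le\|\Delta_j\|$ and $\|x_j\theta-\theta\|\le2\|\Delta_j\|$. In particular, the risk is at most $r^2$.

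Let $\bar Z=\frac1m\sum_jZ_j$. Comparing $\hat\theta$ with $\theta+\bar Z$ gives

$$\sum_j\|Z_j-\Delta_j\|^2\le\sum_j\|Z_j\|^2-m\|\bar Z\|^2+m\tau^2.$$

This shows that $r$ is finite. Expand the square, take expectations, and apply Theorem II.2 to each pair $(Z_j,x_j)$. We obtain

$$r^2+\frac dm-\tau^2\le\frac2m\sum_j\mathbb E\langle Z_j,\Delta_j\rangle\le2Ar,\qquad A\triangleq46w+(\mathbb E\xi^2)^{1/2}.$$

Hence $r\le A+(A^2-d/m+\tau^2)^{1/2}$. By (9), $A^2\le(1+5s)d/m+Cw^2/s^2$. Therefore

$$r^2\le(1+\sqrt s)A^2+\Big(1+\frac1{\sqrt s}\Big)\Big(\frac{5sd}m+\frac{Cw^2}{s^2}+\tau^2\Big).$$

Taking $s=c\varepsilon^2$ proves (a).

(b) At $\theta=0$, minimizing first over $\eta$ shows that $\|\hat\theta\|=\xi$. We have $\xi\ge\|\bar Z\|$, and $\xi\ge\frac1m\sum_j\max_g\langle Z_j,gu\rangle$ for every unit $u$. Thus $\mathbb E\xi^2\ge\max\{d/m,w^2\}$.

(c) Reveal the $g_j$ and use the prior $\mathcal N(0,\lambda I)$. The posterior is Gaussian, with covariance tending to $I/m$ as $\lambda\to\infty$. By scaling, it suffices to show that $\mathbb E\,\ell(\mu+Z,\eta)\ge d-46^2w^2$ for all fixed $\mu,\eta$.

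Choose $\eta$ nearest to $\mu$ within its orbit, and let $x$ attain the minimum in the loss. Then $\|x\eta-\eta\|\le2\|x\eta-\mu\|$. With $q^2=\mathbb E\|x\eta-\mu\|^2$, Theorem II.2 gives

$$\mathbb E\|\mu+Z-x\eta\|^2=d+q^2-2\,\mathbb E\langle Z,x\eta-\eta\rangle\ge d+q^2-92wq\ge d-46^2w^2.\qquad\square$$

### A. The threshold for balanced actions

For the converse we use a Gaussian prior and mutual information, as in [5]. The prior is supported on an invariant subspace $U\ne\{0\}$, which must be chosen with care. Define

$$\chi_U(g)=\frac{\operatorname{tr}(g|_U)}{d_U},\qquad\mathcal M_U(\rho)=\mathbb E_g\det(I-\rho\,g|_U)^{-1}.$$

We omit the subscript when $U=\mathbb R^d$. By Molien's formula, the coefficient of $\rho^k$ in $\mathcal M_U$ is the dimension of the space of invariant homogeneous polynomials of degree $k$ on $U$. For $0<\rho\le\frac12$,

$$\log\det(I-\rho\,g|_U)^{-1}=d_U\sum_{j\ge1}\frac{\rho^j}j\chi_U(g^j)\le d_U\rho\,\chi_U(g)+d_U\rho^2. \tag{10}$$

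The second-moment calculation in the next proof is familiar from correlation testing for unlabeled graphs [12].

**Lemma II.6.** *Suppose that $U$ contains no nonzero vector fixed by all of $G$, and that $w^2\le d_U/16$. If $0<\rho\le\frac12$ and $m\log\mathcal M_U(\rho)\le d_U/32$, then $R^*\ge\rho\,d_U/25$.*

*Proof.* Let $\theta=\sqrt\lambda X$, where $X$ is standard Gaussian on $U$ and $\lambda=\rho/(1-\rho)$. The components of the data in $U^\perp$ are independent noise, and projecting an estimator onto $U$ cannot increase its loss. We therefore work in $U$.

Given $g_1=g$, the vectors $gX$ and $Y_1/\sqrt{1+\lambda}$ are standard Gaussian with coordinatewise correlation $\sqrt\rho$. Let $L_g$ be the conditional density of $(X,Y_1)$ relative to the product of its marginals. Mehler's expansion in Hermite polynomials shows that, under this product measure,

$$\mathbb E[L_gL_{g'}]=\sum_{k\ge0}\rho^k\operatorname{tr}\operatorname{Sym}^k(g^{-1}g'|_U)=\det(I-\rho\,g^{-1}g'|_U)^{-1}.$$

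Thus $I(X;Y_1)\le\log\mathcal M_U(\rho)$. The observations are independent given $X$, so $I(X;Y^m)\le d_U/32$.

Write $\hat\theta=\|\hat\theta\|u$ with $u$ a unit vector in $U$, and put $f=\max_g\langle X,gu\rangle$. Since $\mathbb E_g\,gu=0$, we have $0\le f\le\|X\|$. Minimizing over $\|\hat\theta\|$ gives

$$\ell(\theta,\hat\theta)\ge\lambda(\|X\|^2-f^2)\ge\lambda(\|X\|-f)^2.$$

The Donsker–Varadhan inequality and (3) give $t\,\mathbb Ef\le I(X;u)+tw+t^2/2$ for all $t>0$. Hence

$$\mathbb Ef\le w+\sqrt{2I(X;u)}\le\tfrac12\sqrt{d_U}.$$

Since $\mathbb E\|X\|\ge\sqrt{d_U/2}$, the Bayes risk is at least $\lambda d_U(2^{-1/2}-\frac12)^2\ge\rho d_U/25$. □

For $0<\beta\le1$, let

$$h_\beta\triangleq-\log\Pr_g\big(\chi(g)\ge1-\beta\big).$$

This is finite, since the event contains a neighborhood of the identity. The next lemma upgrades this single tail probability to a sub-Gaussian bound on a large subspace.

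**Lemma II.7.** *If $h_\beta>0$, there is an invariant subspace $U$ with $d_U\ge\beta d/8$ such that*

$$\log\mathbb E_ge^{t\chi_U(g)}\le\frac{Kt^2}{h_\beta}\quad\text{for all }t\ge0,\qquad K\triangleq\frac{512}{\beta^2}. \tag{11}$$

*This subspace contains no nonzero fixed vector.*

*Proof.* The last assertion follows from (11), because $d_U\mathbb E_g\chi_U$ is the dimension of the fixed subspace of $U$. Write $h=h_\beta$ and $\epsilon=\beta/8$.

If $h\le3$, let $U$ be the orthogonal complement of the fixed vectors. Some $g$ has $\chi(g)<1-\beta$, while $\operatorname{tr}g\ge d-2d_U$. Thus $d_U>\beta d/2$. The function $\chi_U$ is centered and bounded by one, so Hoeffding's lemma gives (11).

Now let $h>3$, and suppose that (11) fails for every invariant $U$ with $d_U\ge\epsilon d$. We will locate a uniform element of $G$ using too little information.

*Step 1: a biased distribution.* Fix such a $U$ and a violating $t>0$. Let $\nu$ have Haar density proportional to $e^{t\chi_U}$. Put $\alpha=\mathbb E_\nu\chi_U$, and let $D$ be the divergence of $\nu$ from Haar measure. Then

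$$0\le D<t\alpha-\frac{Kt^2}h\le\frac{\alpha^2h}{4K},$$

and in particular $\alpha>0$.

The measure $\nu$ is invariant under conjugation and inversion. Hence $M=\mathbb E_\nu g$ is symmetric and commutes with $G$. The eigenvalues $b_1\ge b_2\ge\cdots$ of $M|_U$ have average $\alpha$. Since $\sum_{i\le d_U}i^{-1/2}\le2\sqrt{d_U}$, some $i$ satisfies $b_i\ge\frac\alpha2\sqrt{d_U/i}$.

Let $b=b_i$, and let $W$ be the sum of the eigenspaces of $M|_U$ with eigenvalue at least $b$. Then $W$ is invariant, $d_W\ge i$, and

$$\frac D{b^2}\le\frac hK\cdot\frac{d_W}{d_U}\le\frac h{\epsilon K}\cdot\frac{d_W}d. \tag{12}$$

*Step 2: locating a group element on $W$.* Let $g$ be uniform. Observe $gx_1,\ldots,gx_N$, where the $x_j$ are independent with law $\nu$ and $N=\lceil1/(\epsilon b^2)\rceil\le2/(\epsilon b^2)$. Given $g$, the matrix

$$A_W=\frac1N\sum_jgx_j(M|_W)^{-1}\Pi_W$$

has mean $g\Pi_W$, and

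$$\mathbb E\|A_W-g\Pi_W\|_F^2\le\frac{d_W}{Nb^2}\le\epsilon d_W.$$

The conditional law of these observations has divergence $ND$ from product Haar measure.

*Step 3: iteration.* Start from $U=\mathbb R^d$. Perform the two steps, replace $U$ by $U\cap W^\perp$, and repeat with the same $g$ and fresh $x_j$ until $d_U<\epsilon d$. By (12), the mutual information between $g$ and all the observations is at most

$$\sum ND\le\frac{2h}{\epsilon^2K}=\frac h4.$$

The sum $A$ of the matrices $A_W$ satisfies $\mathbb E\|A-g\|_F^2\le2\epsilon d$. If $\hat g\in G$ is nearest to $A$, then

$$2d\,\mathbb E\big[1-\chi(\hat g^{-1}g)\big]=\mathbb E\|\hat g-g\|_F^2\le8\epsilon d=\beta d.$$

So the event $\chi(\hat g^{-1}g)\ge1-\beta$ has probability at least $\frac12$. If $g$ and $\hat g$ were independent, its probability would be $e^{-h}$. Data processing gives $I(g;\hat g)\ge h/2-\log2>h/4$, a contradiction. □

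**Definition II.8** (balanced action)**.** *For $B\ge1$, the action of $G$ is $B$-balanced if*

$$1-\chi_U(g)\le B\big(1-\chi(g)\big)$$

*for every $g\in G$ and every invariant $U\ne\{0\}$.*

In words, no invariant subspace is moved much more than the whole space. It suffices to check irreducible $U$. An irreducible action is $1$-balanced, and taking several copies of an action preserves $B$.

**Theorem II.9.** *Let the action be $B$-balanced, and put $h=h_{1/(2B)}$. Then*

$$c_B\min\{d,h\}\le w^2\le256\,h. \tag{13}$$

*If moreover $h\le c_Bd$, then for every $m\ge1$,*

$$c_B\left(\frac dm+\sqrt{\frac{hd}m}\right)\le R^*\le C\left(\frac dm+h\right). \tag{14}$$

*Along any sequence of such problems with fixed $B$, the ratio $R^*/(d/m)$ is bounded if and only if $mh/d$ is bounded. It tends to $1$ if $mh/d\to0$.*

*Proof.* Let $\Sigma$ be admissible, with trace $S$. Its eigenspaces are invariant, so balance gives $\operatorname{tr}(g\Sigma)\ge S/2$ whenever $\chi(g)\ge1-\frac1{2B}$. Markov's inequality and (4) with $t=\frac12$ give $e^{-h}\le e^{-S/8}$. Thus $S\le8h$.

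Apply Lemma II.3 with a unit vector $\theta$ attaining $w$, and with $x$ maximizing $\langle Z,x\theta\rangle$. Since $\|x\theta-\theta\|\le2$, we get $w^2\le32\cdot8h$.

If $h=0$, the remaining claims follow from Theorem II.5. Otherwise take $U$ and $K$ from Lemma II.7, with $\beta=1/(2B)$. For $S=\min\{d_U/4,\,h/(2K)\}$, the matrix $(S/d_U)\Pi_U$ is admissible by (11). Lemma II.4 gives the lower bound in (13).

The upper bound in (14) now follows from Theorem II.5(a). If $c_B$ is small enough, then $h\le c_Bd$ implies $46^2w^2\le d/2$ and $w^2\le d_U/16$. The first inequality gives $R^*\ge d/(2m)$. By (10), (11) and $h\le d$,

$$\log\mathcal M_U(\rho)\le\frac{Kd_U^2\rho^2}h+d_U\rho^2\le(K+1)\frac dh\,d_U\rho^2.$$

Lemma II.6 therefore applies with $\rho^2=h/(32(K+1)dm)$. It yields $R^*\ge c_B\sqrt{hd/m}$, which completes (14). The statements about sequences follow from (14) and Theorem II.5. □

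Both restrictions are needed for the threshold to be $d/w^2$. The irreducible action of $O(d)$ on $\mathbb R^d$ has $w^2\asymp d$, but only $\|\theta\|$ must be estimated. The estimate $(\frac1m\sum_j\|Y_j\|^2-d)_+^{1/2}$ has risk $O(\sqrt{d/m})$, which is $O(d/m)$ up to $m=d$. The unbalanced group that flips the sign of one coordinate has $w^2=2/\pi$. Its risk is $O(d/m+m^{-1/2})$, which is $O(d/m)$ up to $m=d^2$.

## III. Group Action Models

We evaluate the threshold for three families. Unlabeled networks and rotations attain the upper bound in (14) well past the threshold. Procrustes analysis attains the lower bound for all $m$.

### A. Transitive Permutation Groups

**Proposition III.1.** *A group that permutes the $d$ coordinates transitively is $2$-balanced, and*

$$\tfrac16\log|G|\le h_{1/4}\le\log|G|.$$

*Hence, if $\log|G|\le cd$, the minimax risk is of order $d/m$ if and only if $m\log|G|=O(d)$.*

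*Proof.* Suppose that $g$ moves a fraction $p=1-\chi(g)$ of the coordinates. By transitivity, the average of its conjugates is $(1-p)I+pQ$ with $Q$ doubly stochastic. Since $\|Q\|_{\rm op}\le1$, we have $\chi_U(g)\ge1-2p$. This proves balance. The bound $h_{1/4}\le\log|G|$ is immediate.

Now draw $g$ uniformly from the elements that move at most $d/4$ coordinates. Its entropy is $\log|G|-h_{1/4}$. By conjugation invariance, it moves each coordinate with probability at most $\frac14$.

Choose coordinates $i_1,i_2,\ldots$ successively, so that $i_j$ has an orbit of size $n_j\ge2$ under the pointwise stabilizer of its predecessors. Stop when the stabilizer is trivial. Then $\prod_jn_j=|G|$, and the images of these coordinates determine $g$.

Given the earlier images, $g(i_j)$ has $n_j$ possible values and can be guessed with error probability at most $\frac14$. Write $H_2$ for binary entropy. By Fano's inequality, the conditional entropy of $g(i_j)$ is at most

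$$H_2(\tfrac14)+\tfrac14\log(n_j-1)\le\tfrac56\log n_j.$$

Summing over $j$ proves the claim. □

For an unlabeled weighted network, $G=S_n$ acts on the $d=\binom n2$ edge weights by relabeling vertices.

**Proposition III.2.** *For unlabeled networks with $n$ sufficiently large and $m\le cn^4/\log^2n$,*

$$R^*\asymp\frac{n^2}m+n\log n.$$

*Proof.* By Proposition III.1 and (14), only the lower bound $cn\log n$ remains. Let $U$ consist of the vectors with zero sum, and write $\mathcal M_U(\rho)=\sum_ka_k\rho^k$. Then $a_0=1$ and $a_1=0$.

The invariant polynomials of degree $k$ on $\mathbb R^d$ are spanned by orbit sums of monomials. These correspond to unlabeled multigraphs with $k$ edges, which use at most $2k$ vertices. Therefore $a_k\le(2k^2)^k/k!\le(2ek)^k$.

Put $\rho_0=(\log n)/n$. A permutation with $f$ fixed vertices fixes at most $(f^2+n)/2$ edges, and $\Pr(f=j)\le1/j!$. For $3\le j\le n$, we have $e^{\rho_0j^2/2}\le j^{j/2}$. Thus (10) gives

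$$\mathcal M_U(\rho_0)\le\mathcal M(\rho_0)\le C\sqrt n\,e^{(\log n)^2/2}.$$

For $\rho=\rho_0/2$ and large $n$, it follows that

$$\mathcal M_U(\rho)-1\le\sum_{2\le k\le\sqrt n}(2ek\rho)^k+2^{-\sqrt n}\mathcal M_U(\rho_0)\le C\rho^2.$$

Lemma II.6 applies whenever $m\le cn^2/\rho^2$, and gives $R^*\ge cn\log n$. □

### B. Rotations of a Band-Limited Volume

Let $\theta$ consist of $s$ functions on concentric spheres, each expanded in spherical harmonics of degrees $0,\ldots,L-1$. The group $SO(3)$ rotates all the spheres together, and $d=sL^2$. No tomographic projection is applied.

**Proposition III.3.** *For all sufficiently large $L$ and all $s\ge1$, the minimax risk is of order $d/m$ if and only if $m=O(d/\log L)$. For $m\le d\sqrt L$,*

$$R^*\asymp\frac dm+\log L.$$

*Proof.* The angle $\phi\in[0,\pi]$ of a uniform rotation has density $(1-\cos\phi)/\pi$, and

$$\chi(g)=F(\phi)\triangleq\left(\frac{\sin(L\phi/2)}{L\sin(\phi/2)}\right)^2=\frac1{L^2}\sum_{i,j=1}^L\cos((i-j)\phi).$$

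The last expression gives $1-F(\phi)\ge cL^2\phi^2$ for $\phi\le\pi/L$. The first gives $F(\phi)\le\frac12$ for $\phi\ge\pi/L$. Every invariant $U$ satisfies $1-\chi_U(g)\le\min\{2,L^2\phi^2/2\}$. Hence the action is $B$-balanced with a universal $B$.

The event defining $h$ contains $\{\phi\le c/L\}$, which has probability at least $cL^{-3}$. Since $\chi\ge0$ and $\mathbb E_g\chi=L^{-2}$, that event has probability at most $2L^{-2}$. Thus $h\asymp\log L$, and Theorem II.9 gives the threshold and the upper bound.

The mean of $F$ over a period is $1/L$, so $\mathbb E_g\chi(g^j)\le2/L$ for all $j\ge1$. By the series in (10), the variable $T=\log\det(I-\rho g)^{-1}$ lies in $[0,2d\rho]$ and has mean at most $4d\rho/L$. For $\rho=(\log L)/(8d)$,

$$\mathcal M(\rho)-1\le e^{2d\rho}\,\mathbb ET\le\tfrac12L^{-3/4}\log L.$$

Let $U$ be spanned by the harmonics of positive degree, so that $\mathcal M_U\le\mathcal M$. For large $L$ and $m\le d\sqrt L$, Lemma II.6 gives $R^*\ge c\log L$. □

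### C. Procrustes Analysis

Here $\theta\in\mathbb R^{k\times n}$ lists $n$ landmarks in $\mathbb R^k$, and $G=O(k)$ acts by left multiplication. Nothing is assumed about the singular values of $\theta$.

**Proposition III.4.** *If $n\ge Ck$, then for every $m\ge1$,*

$$R^*\asymp\frac{kn}m+k\sqrt{\frac{kn}m}.$$

*Proof.* The action consists of $n$ copies of an irreducible one, so $B=1$. Writing $\|\cdot\|_*$ for the nuclear norm, we have $\max_g\langle Z,gu\rangle=\|Zu^T\|_*$. For $\|u\|_F=1$ its mean is at most $k$, and it is at least $ck$ when $uu^T=I/k$. Thus $w\asymp k$. For $n\ge Ck$, (13) forces $h\asymp k^2$, and (14) gives the lower bound.

For the upper bound we estimate the Gram matrix, following [13]. The matrices $Y_j^TY_j$ are invariant, so we may take $Y_j=\theta+Z_j$. With $\bar\theta=\theta+\bar Z$,

$$\hat M\triangleq\frac1m\sum_jY_j^TY_j-\frac{(m-1)k}mI=\bar\theta^T\bar\theta+E.$$

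The matrix $mE$ is a centered $n\times n$ Wishart matrix with $(m-1)k$ degrees of freedom. The standard bound [14, Section 4.6] gives $\mathbb E\|E\|_{\rm op}\le C(\sqrt{kn/m}+n/m)$.

Let $\hat\theta$ minimize $\|\hat M-\eta^T\eta\|_{\rm op}$ over $\eta\in\mathbb R^{k\times n}$. Put $M_1=\bar\theta^T\bar\theta$ and $M_2=\hat\theta^T\hat\theta$. Their difference has rank at most $2k$ and operator norm at most $2\|E\|_{\rm op}$. Hence

$$\begin{aligned}\ell(\bar\theta,\hat\theta)&=\operatorname{tr}M_1+\operatorname{tr}M_2-2\|M_1^{1/2}M_2^{1/2}\|_*\\&\le\|M_1^{1/2}-M_2^{1/2}\|_F^2\le\|M_1-M_2\|_*\le4k\|E\|_{\rm op},\end{aligned}$$

where the second inequality is that of Powers and Størmer [15]. Finally, $\ell(\theta,\hat\theta)\le2\|\bar Z\|_F^2+2\ell(\bar\theta,\hat\theta)$. Taking expectations completes the proof. □
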